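# Tight Error Floors for Personalized Federated Learning via Layer-Wise Multi-Threshold Random Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

The pFedLMS algorithm trains personalized models by aligning them with a majority vote over quantized random sketches. For Hadamard sketches, its known stationarity guarantee has an error floor of order at least $\lambda\sqrt n\,(G+\lambda\sqrt n)/(\mu\eta E)$. Here $n$ is the model dimension, $\lambda$ the alignment weight, $\mu$ the weight decay, $G$ a gradient bound, $\eta$ the step size, and $E$ the number of local steps. We analyze the same algorithm and the same stationarity measure under weaker assumptions on the losses and thresholds. When sketches of dimension $m$ are redrawn every round and the smoothing parameter is small, we reduce the floor to order
$$\min\Big\{\lambda^2n,\ \frac{\lambda\sqrt m\,G}{\mu\eta E}\Big\}.$$
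For a fixed sketch, we obtain this expression with $\sqrt n$ in place of $\sqrt m$. Unless the alignment penalty dominates the task gradient, both bounds are attained up to absolute constants, for every number of thresholds and local steps. Thus the floor is a property of the algorithm, and refreshing the sketch lowers its worst-case value by a factor of up to $\sqrt{n/m}$.

**Keywords:** personalized federated learning; random sketching; majority voting; error floor; lower bounds

## 1. Introduction

In personalized federated learning (PFL), each client keeps its own model and uses communication to benefit from the others. Sending whole models is expensive. Cheng et al. [2] therefore proposed pFed1BS, in which clients vote on the signs of randomly sketched parameters. Zhang, Hou, Cheng, Feng and Gong [1] extended it to pFedLMS, which has a separate sketch and $T$ thresholds for each layer.

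The main theorem of [1] bounds the average squared gradient of the client objectives by an optimization term, a noise term, and a drift term. The drift term does not decrease with the number of rounds, and it leaves two questions open. First, it grows with the model dimension, diverges as the step size tends to zero, and comes with no lower bound. It is unclear how much of it is real. Second, it increases when the sketch is refreshed, although the experiments in [1] favor refreshing in every round.

We address both questions by comparing the clients with a virtual model that receives the same consensus signal. Majority voting bounds the alignment penalty by the sketched distance to this model. The common signal cancels in that distance, and a fresh sketch does not inflate it in mean square.

### 1.1. Main Contributions

Table 1 summarizes the results.

1. We prove a sharper stationarity bound for pFedLMS without changing the algorithm (Theorem 1). It needs no assumption on the thresholds and permits unbounded gradients. Its floor stays bounded as $\eta\to0$.
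2. We prove a matching lower bound for refreshed Hadamard sketches (Theorem 2). For small smoothing and moderate $\lambda$, it holds for every rule that could replace the majority vote.
3. We prove a matching lower bound for fixed sketches (Theorem 3). The gap between the two cases is therefore intrinsic to the worst case.

| Sketch | Floor in [1], at least | Floor in this paper | Tight when |
|---|---|---|---|
| Fixed | $\frac{\lambda\sqrt n(G+\lambda\sqrt n)}{\mu\eta E}$ | $\min\{\lambda^2n,\frac{\lambda\sqrt nG}{\mu\eta E}\}$ | $\lambda\sqrt n\le G$ |
| Refreshed | $\frac{\lambda\sqrt n(G+\lambda\sqrt n)}{\mu\eta E}$ | $\min\{\lambda^2n,\frac{\lambda\sqrt mG}{\mu\eta E}\}$ | $\lambda\sqrt m\le cG/3$, or $\frac nm\min\{1,\mu\eta E\}\ge1/c$ |

*Table 1. Orders of the floor for Hadamard sketches with smoothing parameter $\rho\le G/(\mu\sqrt m)$. The constant $c$ is absolute. Corollary 1 gives the precise statement.*

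### 1.2. Related Work

The closest results are Theorem 1 of [1] and Theorem 1 of [2]. Both control the change of the objective between rounds through the norms of the models, and both have a floor proportional to $1/(\eta E)$. We know of no sharper analysis and no lower bound for either method. Bergou et al. [3] analyze PFL with bidirectional compression for a different algorithm, which minimizes one fixed objective.

Majority voting on gradient signs was studied by Bernstein et al. [4]. Chen et al. [5] observed that the vote is the sign of a median, and related its failure on heterogeneous data to the gap between median and mean. Our Lemma 1 starts from the same observation. In pFedLMS, however, the vote is on parameters and each client follows the gradient of its own objective, so counterexamples for gradient voting do not apply.

Floors that are quadratic in the size of a perturbation are known for SGD with biased gradients [6] and for $\ell_1$ consensus penalties under attack [7]. Theorem 1(b) adapts the argument of [6]. Our lower bounds cannot choose the bias, since it is produced by the algorithm's own votes and thresholds. We also use the standard descent argument for nonconvex SGD [8], contraction of gradient steps as in stability analysis [9], and the device of a virtual sequence [10].

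## 2. Problem Formulation

We use the model of [1]. There are $K$ clients with weights $p_k\ge0$, $\sum_kp_k=1$, and losses $f_k:\mathbb R^n\to\mathbb R$. A model has $L$ layers of sizes $n_\ell$. Layer $\ell$ has a sketching operator $\Phi_\ell\in\mathbb R^{m_\ell\times n_\ell}$ and thresholds $\tau_{\ell,1},\dots,\tau_{\ell,T}$.

Put $m=\sum_\ell m_\ell$ and $\Phi=\mathrm{diag}(\Phi_1,\dots,\Phi_L)$. Let $\boldsymbol\tau_t\in\mathbb R^m$ equal $\tau_{\ell,t}$ on the coordinates of layer $\ell$. Unmarked norms are Euclidean or spectral. With $\mathrm{sign}(0)=1$, the consensus $V=(v_1,\dots,v_T)$ is
$$v_t=\mathrm{sign}\Big(\sum_kp_k\,\mathrm{sign}(\Phi\theta_k-\boldsymbol\tau_t)\Big).\tag{1}$$
The alignment regularizer is
$$\mathcal R(\theta;V)=\frac1T\sum_{t=1}^T\Big(\|\Phi\theta-\boldsymbol\tau_t\|_1-\langle v_t,\Phi\theta-\boldsymbol\tau_t\rangle\Big)\ge0 .$$
Its smoothed version $\widetilde{\mathcal R}_\rho$ replaces $\|y\|_1$ by $\|y\|_{1,\rho}=\max_{\|u\|_\infty\le1}\{\langle u,y\rangle-\frac\rho2\|u\|^2\}$. For $\lambda,\mu,\rho>0$, the client objective is
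$$F_k(\theta;V)=Q_k(\theta)+\lambda\widetilde{\mathcal R}_\rho(\theta;V),\qquad Q_k(\theta)=f_k(\theta)+\frac\mu2\|\theta\|^2 .$$

We work with the shifted penalty $\phi=\lambda\widetilde{\mathcal R}_\rho+\lambda m\rho/2$, which is convex. Since $\|y\|_1-m\rho/2\le\|y\|_{1,\rho}\le\|y\|_1$,
$$0\le\phi(\theta)\le\lambda\mathcal R(\theta;V)+\lambda m\rho/2.\tag{2}$$
Let $\mathrm{clip}$ denote entrywise projection onto $[-1,1]$. Then
$$\nabla\phi(\theta)=\lambda\Phi^\top\big(\psi(\Phi\theta)-\bar v\big),\qquad\psi(y)=\frac1T\sum_t\mathrm{clip}\Big(\frac{y-\boldsymbol\tau_t}\rho\Big),\qquad\bar v=\frac1T\sum_tv_t.\tag{3}$$

The first lemma says that, immediately after a vote, the regularizer is controlled by the spread of the clients, wherever the thresholds lie.

**Lemma 1 (Voting and dispersion).** Let $V$ be given by (1). For all thresholds and every $z\in\mathbb R^n$,
$$\sum_kp_k\mathcal R(\theta_k;V)\le2\sum_kp_k\|\Phi(\theta_k-z)\|_1 .$$

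## 3. Algorithm

### 3.1. Sketching Operators

The implementations in [1, 2] use *Hadamard sketches* $\Phi_\ell=\sqrt{n_\ell/m_\ell}\,SH\Sigma$. Here $\Sigma$ is a diagonal matrix of random signs, $H$ is the orthogonal Walsh–Hadamard matrix, and $S$ selects $m_\ell$ distinct rows uniformly at random. For these sketches we take $n_\ell$ to be a power of two. The entries of $\Phi_\ell$ are $\pm m_\ell^{-1/2}$, and
$$\Phi_\ell\Phi_\ell^\top=(n_\ell/m_\ell)I,\qquad\mathbb E[\Phi_\ell^\top\Phi_\ell]=I .$$
We call the sketches *refreshed* if they are drawn independently in every round. This is the default in [1].

### 3.2. The pFedLMS Iteration

As in the analysis of [1], the initial models $\theta_k^0$ are treated as inputs. Round $r=0,\dots,R-1$ uses an operator $\Phi^r$ and has three stages.

**Threshold update.** Let $\bar\mu_\ell^r$ and $\bar\sigma_\ell^r$ be the mean and standard deviation of the entries of $\Phi_\ell^r\theta_{k,\ell}^r$, pooled over clients with weights $p_k$. With $\Upsilon$ the standard normal distribution function,
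$$\tau_{\ell,t}^r=\bar\mu_\ell^r+\bar\sigma_\ell^r\,\Upsilon^{-1}\big(t/(T+1)\big).\tag{4}$$

**Server update.** The server forms $V^r$ by (1) and broadcasts it. This determines the penalty $\phi^r$.

**Client update.** Client $k$ sets $\theta_k^{r,0}=\theta_k^r$ and takes the steps
$$\theta_k^{r,e+1}=\theta_k^{r,e}-\eta\big(\widehat g_k(\theta_k^{r,e})+\nabla\phi^r(\theta_k^{r,e})+\mu\theta_k^{r,e}\big),\qquad e=0,\dots,E-1,$$
where $\widehat g_k$ is a gradient on a new, independent mini-batch. Then $\theta_k^{r+1}=\theta_k^{r,E}$.

## 4. Theoretical Analysis

We study the stationarity measure of [1], namely
$$\mathcal G_R=\frac1R\sum_{r=0}^{R-1}\mathcal S_r,\qquad\mathcal S_r=\frac1E\sum_{e=0}^{E-1}\sum_kp_k\,\mathbb E\|\nabla F_k(\theta_k^{r,e};V^r)\|^2 .$$

**Assumption 1.** Each $f_k$ has an $L_f$-Lipschitz gradient.

**Assumption 2.** For all $k$ and $\theta$, $\mathbb E\,\widehat g_k(\theta)=\nabla f_k(\theta)$ and $\mathbb E\|\widehat g_k(\theta)-\nabla f_k(\theta)\|^2\le\sigma^2$.

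**Assumption 3.** There is a convex function $f_0$ with $L_f$-Lipschitz gradient such that $\mathbb E\|\widehat g_k(\theta)-\nabla f_0(\theta)\|^2\le G^2$ for all $k$ and $\theta$.

**Assumption 4.** $\|\Phi_\ell^r\|\le\kappa_\ell$ for all $\ell$ and $r$.

**Remark 1.** With $f_0=0$, these are four of the six assumptions of [1]. We drop the other two, on the potential and on the thresholds. Other choices of $f_0$ allow unbounded gradients, and $G$ then measures only the deviation from a shared convex component. The algorithm does not need to know $f_0$.

The last assumption is optional. Refreshed Hadamard sketches satisfy it.

**Assumption 5.** Each $\Phi^r$ is independent of the initial models and of all randomness in earlier rounds, and $\mathbb E[(\Phi^r)^\top\Phi^r]\preceq I$.

Define
$$a=\lambda\Big(\sum_\ell\kappa_\ell^2m_\ell\Big)^{1/2},\qquad L_Q=L_f+\mu,\qquad L_F=L_Q+\frac\lambda\rho\max_\ell\kappa_\ell^2 .$$
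For Hadamard sketches, $a=\lambda\sqrt n$. By (3), $\|\nabla\phi^r\|\le2a$ and $\nabla\phi^r$ is $(L_F-L_Q)$-Lipschitz.

For a family $u=(u_k)$ of random vectors, write $\|u\|_*^2=\sum_kp_k\mathbb E\|u_k\|^2$. Let $z^\star$ minimize $Q_0=f_0+\frac\mu2\|\cdot\|^2$, assume that $d_0=\|\theta^0-z^\star\|_*$ is finite, and put
$$D=\max\{d_0,G/\mu\},\qquad\gamma=(1-\eta\mu)^E,\qquad\Delta=\sum_kp_k\big(\mathbb EQ_k(\theta_k^0)-\inf Q_k\big).$$
The gap $\Delta$ is finite, because $Q_k-Q_0$ is $G$-Lipschitz by Jensen's inequality and $Q_0$ is smooth and strongly convex.

The *virtual model* starts at $z^0=z^\star$. In round $r$ it takes $E$ exact gradient steps of size $\eta$ on $Q_0+\phi^r$ and arrives at $z^{r+1}$. It does not vote.

**Lemma 2 (Dispersion around the virtual model).** Suppose Assumptions 3 and 4 hold and $\eta\le1/L_F$. Then
$$\|\theta^r-z^r\|_*\le\gamma^rd_0+(1-\gamma^r)G/\mu\le D,\qquad\|z^r-z^\star\|\le2a/\mu .$$

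The first bound involves neither $\lambda$ nor any dimension. Together with Lemma 1, it limits how much the penalty can decrease within a round.

**Lemma 3 (Penalty decrease per round).** Under the hypotheses of Lemma 2,
$$\sum_kp_k\,\mathbb E\big[\phi^r(\theta_k^r)-\phi^r(\theta_k^{r+1})\big]\le W:=\min\Big\{2bD+\frac{\lambda m\rho}2,\ 4a\Big(D+\frac{2a}\mu\Big)\Big\}\tag{5}$$
holds with $b=a$. Under Assumption 5, it also holds with $b=\lambda\sqrt m$.

This leads to the main upper bound.

**Theorem 1.** Suppose Assumptions 1–4 hold, and let $W$ be as in Lemma 3.

(a) If $0<\eta\le1/L_F$, then
$$\mathcal G_R\le\frac{2\Delta}{\eta ER}+L_F\eta\sigma^2+\frac{2W}{\eta E}.$$
In the resulting bound on $\limsup_{R\to\infty}\mathcal G_R$, one may replace $D$ by $G/\mu$.

(b) If $0<\eta\le1/L_Q$, then
$$\mathcal G_R\le\frac{4\Delta}{\eta ER}+2L_Q\eta\sigma^2+16a^2 .$$

To compare with [1], take $f_0=0$. Theorem 1 of [1] has the form of (a), with an initial gap that includes the regularizer. In place of $W$ it has the average of quantities $\lambda\beta^r$ that satisfy
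$$\lambda\beta^r\ge2aB_\theta+6\lambda m\tau_{\max},\qquad B_\theta\ge\max\{d_0,(G+2a)/\mu\},$$
where $\tau_{\max}$ bounds the thresholds. Hence $W\le\lambda\beta^r$ whenever $\rho\le12\tau_{\max}$, and $W\le4\lambda\beta^r$ always. For refreshed Hadamard sketches with $\max\{d_0,\rho\sqrt m\}\le G/\mu$, the gain is
$$\frac{\lambda\beta^r}W\ge\frac45\sqrt{\frac nm}\Big(1+\frac{2\lambda\sqrt n}G\Big).$$
Part (b) matters for short rounds. With $E$ fixed and $\eta\propto R^{-1/2}$, the bound of [1] grows like $\sqrt R$, whereas (b) gives $16a^2+O(R^{-1/2})$.

We turn to lower bounds. They use two elementary facts.

**Lemma 4 (Gaussian thresholds).** Let $L=1$. The thresholds (4) are symmetric about $\bar\mu$, and at least $T/2$ of them lie within $0.675\,\bar\sigma$ of $\bar\mu$. Moreover,
$$\frac1T\sum_t|\tau_t|\le\Big(\frac5m\sum_kp_k\|\Phi\theta_k\|^2\Big)^{1/2}.$$

**Lemma 5 (Cost of leaving a ball).** Let $x^{e+1}=x^e-\eta g^e$ for $0\le e<E$. Suppose $\|g^e\|\ge\Gamma$ whenever $\|x^e-x^0\|\le d$. Then
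$$\frac1E\sum_{e<E}\|g^e\|^2\ge\min\Big\{\Gamma^2,\frac{\Gamma d}{\eta E}\Big\}.$$

In the next two theorems, $c\in(0,1)$ is an absolute constant. The parameters $T,E\ge1$, $\lambda,\mu,\rho,G>0$, $L_f\ge\mu$ and $0<\eta\le1/L_F$ are arbitrary, subject to the stated conditions. An *instance* has one layer, equal weights and exact gradients. It satisfies Assumptions 1–3 with $f_0=0$, and it has $d_0\le D=G/\mu$.

**Theorem 2 (Refreshed sketches).** Use refreshed Hadamard sketches with $n\ge4m$, and define $W$ with $b=\lambda\sqrt m$. Suppose that one of the following holds:

- (i) $W\le cG^2/\mu$;
- (ii) $\rho\sqrt m\le G/\mu$ and $(n/m)\min\{1,\mu\eta E\}\ge1/c$.

There is a two-client instance, depending only on $n,\mu,G$, on which pFedLMS satisfies
$$\mathcal S_r\ge c\min\Big\{a^2,\frac W{\eta E}\Big\}\qquad\text{for every }r.$$
If (i) holds and $\rho\sqrt m\le G/(20\mu)$, this remains true when $V^r\in\{\pm1\}^{m\times T}$ is an arbitrary function of the models and sketches up to round $r$.

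**Theorem 3 (Fixed sketches).** Let $m\ge1/c$, and let $\Phi^r=\Phi$ for all $r$, where $\Phi\Phi^\top=\kappa^2I$. Suppose $a=\lambda\kappa\sqrt m\le G$. There is a three-client instance, depending only on $\Phi,\mu,G$, on which pFedLMS satisfies
$$\mathcal S_r\ge c\min\Big\{a^2,\frac{aG}{\mu\eta E}\Big\}\qquad\text{for every }r.$$

Since $a\le G$ implies $W\le12aG/\mu$, Theorem 3 matches Theorem 1 for every $\rho$.

Define the *worst-case floor* as the supremum of $\limsup_R\mathcal G_R$ over all client sets, weights, initial models and losses that satisfy Assumptions 1–3 with $\sigma=0$.

**Corollary 1.** Consider Hadamard sketches with $n_\ell/m_\ell=n/m\ge4$ in every layer. Let $L_f\ge\mu$, $\eta\le1/L_F$ and $\rho\sqrt m\le G/\mu$.

(a) For refreshed sketches, if $\lambda\sqrt m\le cG/3$ or $(n/m)\min\{1,\mu\eta E\}\ge1/c$, the worst-case floor is
$$\Theta\Big(\min\Big\{\lambda^2n,\frac{\lambda\sqrt m\,G}{\mu\eta E}\Big\}\Big).$$

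(b) For each fixed sketch, if $\lambda\sqrt n\le G$ and $\min_\ell m_\ell\ge1/c$, the worst-case floor is
$$\Theta\Big(\min\Big\{\lambda^2n,\frac{\lambda\sqrt n\,G}{\mu\eta E}\Big\}\Big).$$

The implied constants are absolute.

In the setting of (a), a floor $\varepsilon$ well below $\lambda^2n$ requires $\eta E$ of order $\lambda\sqrt m\,G/(\mu\varepsilon)$, and this order suffices. Adding thresholds does not change the worst-case order. Refreshing does, once $\eta E$ is large. This agrees in direction with the refresh experiment of [1], although that experiment measures test accuracy.

## 5. Conclusion

We improved the stationarity guarantee of pFedLMS and showed that the new floor is attained by the algorithm, with its own thresholds and votes. For long rounds, the floor is governed by the sketch dimension when sketches are refreshed, and by the model dimension when they are fixed.

The upper bounds hold for all $\lambda$ and $\rho$, but tightness is proved only in the ranges of Theorems 2 and 3, with constants that we have not optimized. In particular, strong penalties with short rounds remain open. The losses in Theorem 3 depend on the sketch, so the theorem does not settle the case of one random sketch drawn after the losses are chosen. We make no optimality claim for the optimization and noise terms.

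## Appendix A. Proof of Theorems and Lemmas

We use the following standard fact. If $h$ is convex with $\Lambda$-Lipschitz gradient and $\eta(\Lambda+\mu)\le1$, then
$$x\mapsto(1-\eta\mu)x-\eta\nabla h(x)\quad\text{is $(1-\eta\mu)$-Lipschitz.}\tag{6}$$
It follows by expanding the squared distance and using the co-coercivity inequality $\|\nabla h(x)-\nabla h(y)\|^2\le\Lambda\langle\nabla h(x)-\nabla h(y),x-y\rangle$.

Both lower bounds use one family of losses. Let $\mathcal C_k$ be a closed convex subset of the ball of radius $D=G/\mu$ about the origin, let $\Pi_k$ be the projection onto it, and set
$$f_k(\theta)=\frac\mu2\big(\mathrm{dist}(\theta,\mathcal C_k)^2-\|\theta\|^2\big).\tag{7}$$
Then $\nabla f_k=-\mu\Pi_k$ is $\mu$-Lipschitz and has norm at most $G$. The function $Q_k=\frac\mu2\mathrm{dist}(\cdot,\mathcal C_k)^2$ is convex and nonnegative. A local step is
$$\theta^+=(1-\eta\mu)\theta+\eta\mu\,\Pi_k\theta-\eta\nabla\phi^r(\theta).\tag{8}$$
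Iterates started in $\mathcal C_k$ have norm at most $D+2a/\mu$. The thresholds are therefore bounded, and $F_k\ge-\lambda m\rho/2$. So these instances also meet the boundedness requirements of [1].

### A.1. Proof of Theorem 1

Fix $k,r,e$. Write $\theta=\theta_k^{r,e}$, $\theta^+=\theta_k^{r,e+1}$ and $g=\nabla F_k(\theta;V^r)$. Given the past, $\theta^+-\theta$ has mean $-\eta g$ and second moment at most $\eta^2(\|g\|^2+\sigma^2)$.

(a) The function $Q_k+\phi^r$ is $L_F$-smooth and has gradient $g$ at $\theta$. Since $\eta\le1/L_F$,
$$\mathbb E(Q_k+\phi^r)(\theta^+)\le\mathbb E(Q_k+\phi^r)(\theta)-\frac\eta2\mathbb E\|g\|^2+\frac{L_F\eta^2\sigma^2}2 .$$
Put $\Psi_r=\sum_kp_k\mathbb EQ_k(\theta_k^r)$. Summing over $e$ and $k$ and applying Lemma 3 gives
$$\frac{\eta E}2\mathcal S_r\le\Psi_r-\Psi_{r+1}+W+\frac{EL_F\eta^2\sigma^2}2 .$$
Sum over $r$ and use $\Psi_0-\Psi_R\le\Delta$ to obtain the bound.

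The proof of Lemma 3 uses $D$ only as a bound on $\|\theta^r-z^r\|_*$ and $\|\theta^{r+1}-z^{r+1}\|_*$. By Lemma 2, any number above $G/\mu$ is such a bound for all large $r$. This proves the statement about the limit.

(b) Since $\nabla Q_k(\theta)=g-\nabla\phi^r(\theta)$,
$$\langle\nabla Q_k(\theta),g\rangle\ge\|g\|^2-2a\|g\|\ge\tfrac34\|g\|^2-4a^2 .$$
The $L_Q$-smoothness of $Q_k$ and $\eta\le1/L_Q$ now give
$$\mathbb EQ_k(\theta^+)\le\mathbb EQ_k(\theta)-\frac\eta4\mathbb E\|g\|^2+4\eta a^2+\frac{L_Q\eta^2\sigma^2}2 .$$
Sum over $e,k,r$ and divide by $\eta ER/4$. ∎

### A.2. Proof of Theorem 2

Put $\epsilon=10^{-4}$, $\kappa=\sqrt{n/m}$ and $A=D/(2\sqrt m)$, and take $c\le\epsilon^2/50$. Let $o_1=-o_2=(D/2,0,\dots,0)$. Use the losses (7), where $\mathcal C_k$ is the ball of radius $\epsilon D$ about $o_k$, and start at $\theta_k^0=o_k$. For every Hadamard sketch, the entries of $\Phi o_1=-\Phi o_2$ are $\pm A$.

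Write $u_k^r=\theta_k^r-o_k$. Within a round we omit the index $r$ from $\Phi$, $\phi$ and the thresholds. Let $P=\kappa^{-2}\Phi^\top\Phi$ be the projection onto the row space of $\Phi$.

**Step 1: the clients stay near their centers.** We show that
$$\|u^r\|_*\le3\epsilon D\qquad\text{for all }r.\tag{9}$$
This holds at $r=0$. Assume it for $r$, so that $\|\theta^r\|_*\le D$. There are three cases.

*Condition (i), with $W$ equal to the second entry of (5).* Then $a\le\epsilon G$. By (8), each step satisfies $\|u^+\|\le(1-\eta\mu)\|u\|+3\eta\mu\epsilon D$, where $u=\theta-o_k$. This preserves (9).

*Condition (i), with $W$ equal to the first entry of (5).* We have $\mathcal R(o_k;V)\le2m\big(A+\frac1T\sum_t|\tau_t|\big)$. By (2), Lemma 4 and the independence of $\Phi$ and $\theta^r$,
$$\mathbb E\phi(o_k)\le(1+2\sqrt5)\,bD+\lambda m\rho/2\le3W\le3c\mu D^2 .$$
The function $h=Q_k+\phi$ is convex and $L_F$-smooth. A step with gradient $g$ therefore satisfies
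$$h(\theta^+)\le h(o_k)+\langle g,u\rangle-\frac\eta2\|g\|^2=\phi(o_k)+\frac{\|u\|^2-\|u^+\|^2}{2\eta}.$$
Also $h(\theta^+)\ge Q_k(\theta^+)\ge\frac\mu4\|u^+\|^2-\frac\mu2\epsilon^2D^2$. Hence
$$(1+\eta\mu/2)\|u^+\|_*^2\le\|u\|_*^2+\eta\mu(\epsilon^2+6c)D^2 .$$
Since $\epsilon^2+6c\le9\epsilon^2/2$, every step of the round preserves (9). Neither of these two cases uses the voting rule.

*Condition (ii).* Let $M$ be the entrywise maximum of $\Phi\theta_1^r$ and $\Phi\theta_2^r$. With two equal weights, (1) gives $v_t=\mathrm{sign}(M-\boldsymbol\tau_t)$. Thus $\psi(M-\rho\mathbf 1)\le\bar v\le\psi(M+\rho\mathbf 1)$ entrywise. By continuity there is $y^\circ$ with $\psi(y^\circ)=\bar v$ and $\|y^\circ-M\|_\infty\le\rho$. The point $\theta^\circ=\kappa^{-2}\Phi^\top y^\circ$ satisfies
$$\nabla\phi(\theta^\circ)=0,\qquad\|\theta^\circ\|_*\le(\sqrt2D+\rho\sqrt m)/\kappa\le3D/\kappa .$$
The vector $\nabla\phi(\theta)=\nabla\phi(P\theta)$ lies in the row space. Projecting (8) onto the null space gives
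$$\|(I-P)u_k^{r+1}\|\le\gamma\|u_k^r\|+(1-\gamma)\epsilon D .$$
Projecting it onto the row space and using (6) gives
$$\|P\theta^+-\theta^\circ\|\le(1-\eta\mu)\|P\theta-\theta^\circ\|+\eta\mu\big(\epsilon D+\|Po_k-\theta^\circ\|\big).$$
After $E$ steps, the triangle inequality yields
$$\|Pu_k^{r+1}\|\le\|Pu_k^r\|+2\|Po_k-\theta^\circ\|+(1-\gamma)\epsilon D .$$
Here $\|Pu^r\|_*=\|u^r\|_*/\kappa\le D/\kappa$ and $\|Po_k\|=D/(2\kappa)$. So $\|Pu^{r+1}\|_*\le8D/\kappa+(1-\gamma)\epsilon D$. Adding the squares of the two components,
$$\|u^{r+1}\|_*^2\le9\gamma\epsilon^2D^2+3(1-\gamma)\epsilon^2D^2+128D^2/\kappa^2 .$$
Since $1-\gamma\ge\frac12\min\{1,\mu\eta E\}$, condition (ii) gives $128/\kappa^2\le6(1-\gamma)\epsilon^2$. This proves (9).

**Step 2: an event of constant probability.** Fix $r$ and write $u_k=u_k^r$. By (9), $\mathbb E\sum_k\|\Phi u_k\|^2\le72\epsilon^2mA^2$. Also $\mathbb E[\|Pu_k\|^2\mid u_k]\le\|u_k\|^2/4$. By Markov's inequality, with probability at least $1-\frac16-\frac13-\frac13=\frac16$,
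$$\sum_k\|\Phi u_k\|^2\le10^{-4}mA^2,\qquad\|(I-P)u_k\|\ge\tfrac12\|u_k\|\quad(k=1,2).\tag{10}$$

Work on this event. Then $|\bar\mu|\le0.01A$ and $\bar\sigma\le1.01A$. Call a threshold *central* if it lies within $0.7A$ of $\bar\mu$. By Lemma 4, at least half of the thresholds are central, and the others form pairs symmetric about $\bar\mu$.

Call coordinate $i$ *good* if $|(\Phi u_k)_i|\le0.02A$ for both clients. By (10), at least $m/2$ coordinates are good. At a good coordinate, one client has sketch value at least $\bar\mu+0.97A$, and the other has value at most $\bar\mu-0.97A$.

**Step 3: the penalty has a large gradient.** Put $\delta=(A+\rho)/11$, and regard $\psi$ as a scalar function. We claim that at each good coordinate $i$, some client $k$ satisfies
$$|\psi(y)-\bar v_i|\ge\tfrac14\qquad\text{whenever }|y-(\Phi\theta_k^r)_i|\le\delta.\tag{11}$$

Under majority voting, $v_t(i)=1$ for all central thresholds and all lower ones, so $\bar v_i\ge\frac12$. The function $\psi$ is nondecreasing and $1/\rho$-Lipschitz, and $\psi(\bar\mu)=0$. For the lower client, every $y$ in (11) is at most $\bar\mu+\rho/4$. Hence $\psi(y)\le\frac14$, and (11) follows.

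For an arbitrary rule, the additional hypothesis gives $\rho\le A/10$ and $\delta\le A/10$. If $y\le\bar\mu-0.8A$, each central threshold contributes $-1$ to $T\psi(y)$, and each other pair contributes at most $0$. Thus $\psi(y)\le-\frac12$. Likewise $\psi(y)\ge\frac12$ for $y\ge\bar\mu+0.8A$. So (11) holds for the lower client if $\bar v_i\ge0$, and for the upper client otherwise.

Some client $k$ therefore satisfies (11) at $m/4$ or more coordinates. Let
$$d=\min\big\{\epsilon D/6,\ \delta\sqrt{m/8}/\kappa\big\},\qquad\|x-\theta_k^r\|\le d .$$
At most $m/8$ entries of $\Phi(x-\theta_k^r)$ exceed $\delta$ in absolute value. By (3),
$$\|\nabla\phi(x)\|=\lambda\kappa\|\psi(\Phi x)-\bar v\|\ge\tfrac14\lambda\kappa\sqrt{m/8}\ge a/12 .$$

**Step 4: the loss cannot cancel this gradient.** We show that $\|\nabla Q_k(x)\|\le4\|\nabla F_k(x;V^r)\|$. This is clear for $x\in\mathcal C_k$. Otherwise $\|u_k\|\ge\epsilon D-d\ge5d$, and (10) gives
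$$\frac{\|(I-P)(x-o_k)\|}{\|x-o_k\|}\ge\frac{\|u_k\|/2-d}{\|u_k\|+d}\ge\frac14 .$$
The inequality follows, because $\nabla Q_k(x)$ is a multiple of $x-o_k$ and $(I-P)\nabla\phi(x)=0$. Consequently
$$\|\nabla F_k(x;V^r)\|\ge\tfrac15\|\nabla\phi(x)\|\ge a/60 .$$

Apply Lemma 5 to this client, which has weight $\frac12$, on the event (10):
$$\mathcal S_r\ge\frac1{12}\min\Big\{\frac{a^2}{3600},\frac{ad}{60\,\eta E}\Big\},\qquad ad=\min\Big\{\frac{\epsilon aD}6,\frac{bD/2+\lambda m\rho}{11\sqrt8}\Big\}.$$
It remains to compare $ad$ with $W$. We always have $bD/2+\lambda m\rho\ge W/4$. We also have $aD\ge W/12$ in each case:

- If $a\le G$, this follows from the second entry of (5).
- If $a>G$ and (i) holds, then $aD>G^2/\mu\ge W$.
- If (ii) holds, then $W\le\frac52bD\le\frac52aD$.

Decreasing $c$ completes the proof. ∎

### A.3. Proof of Theorem 3

We place each client near a disc of minimizers and arrange that the vote keeps pushing it around the rim. Below, $\epsilon$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $\epsilon$. We take $c\le\epsilon^8$.

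**Step 1: the instance.** All sets and initial models will lie in the row space of $\Phi$, so by (8) the iterates stay there. On that space, $\theta\mapsto\Phi\theta/\kappa$ is an isometry, and (4) commutes with scaling. We may therefore assume $\Phi=I_m$, after replacing $\lambda$ by $\alpha=a/\sqrt m$ and rescaling $\rho$. Put
$$q=\lfloor\epsilon^8m\rfloor\ge\epsilon^8m/2,\qquad A=\frac D{4\sqrt q}.$$
The hypothesis $a\le G$ gives $\alpha/\mu\le D/\sqrt m\le4\epsilon^4A$.

Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, and let $J$ be the rotation by $45^\circ$. For $s\in\mathbb R^2$ and $\nu\in[-1,1]^3$,
$$\sum_j\omega_j\omega_j^\top=\tfrac32I,\qquad\sum_j|\langle\omega_j,s\rangle|\ge\sqrt3\|s\|,\qquad\Big\|\sum_j\nu_j\omega_j\Big\|\le2.\tag{12}$$
For the second relation, the three inner products sum to zero, and one of them has absolute value at least $\|s\|\cos30^\circ$. The third relation is checked at the vertices of the cube.

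Index the clients by $k\in\mathbb Z_3$. Label $9q$ *active* coordinates by $(j,i,h)\in\{1,2,3\}\times\mathbb Z_3\times\{1,\dots,q\}$. Define affine maps $X_k:\mathbb R^2\to\mathbb R^m$ that vanish on the other coordinates and satisfy
$$X_k(s)_{(j,i,h)}=A\cdot\begin{cases}\epsilon^2\langle\omega_j,Js\rangle,&i=k,\\ 1+\epsilon\langle\omega_j,s\rangle,&i=k+1,\\ -1+\epsilon\langle\omega_j,s\rangle,&i=k-1.\end{cases}$$
The linear part $U_k$ satisfies $U_k^\top U_k=N^2I$, where $N^2=qA^2(3\epsilon^2+\frac32\epsilon^4)$. Thus
$$\epsilon A\sqrt q\le N\le2\epsilon A\sqrt q .$$
Use the losses (7) with $\mathcal C_k=\{X_k(s):\|s\|\le1\}$. Every point of this set has norm at most $3\sqrt qA(1+\epsilon)\le D$. Start at $\theta_k^0=X_k(s^0)$ for a common unit vector $s^0$.

The instance and the algorithm are invariant under permutations of $h$, and under the simultaneous cyclic shift of $i$ and $k$. At every step we can therefore write
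$$\theta_k=X_k(s)+u_k,\qquad U_k^\top u_k=0,$$
with the same $s$ for all three clients. The iterates are constant in $h$, and $\bar v_{(j,i,h)}=\nu_j$ depends only on $j$ and the round.

Let $\Pi$ be the projection onto the unit disc. Since $\Pi_k\theta_k=X_k(\Pi s)$, (8) becomes
$$s^+=(1-\eta\mu)s+\eta\mu\,\Pi s+\eta\zeta,\qquad\zeta=-N^{-2}U_k^\top\nabla\phi(\theta_k),\tag{13}$$
$$u_k^+=(1-\eta\mu)u_k-\eta(I-N^{-2}U_kU_k^\top)\nabla\phi(\theta_k).$$

**Step 2: bounds valid at all times.** The entries of $\nabla\phi$ are at most $2\alpha$ in absolute value, so its active part has norm at most $6\alpha\sqrt q$. The projection in the update of $u_k$ leaves the inactive entries unchanged, does not increase the norm of the active part, and preserves constancy in $h$. The entries of the projected vector are therefore at most $6\alpha$ in absolute value. By induction,
$$\|u_k\|_\infty\le6\alpha/\mu\le24\epsilon^4A,\qquad\|\zeta\|\le6\alpha\sqrt q/N\le24\epsilon^3\mu,\qquad\|s\|\le2 .$$
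It follows that $\|\theta_k\|^2/m=O(\epsilon^8A^2)$. By Lemma 4 and Markov's inequality, all but an $O(\epsilon)$ fraction of the thresholds in any round satisfy $|\tau_t|\le\epsilon^3A$. Call these thresholds *small*.

**Step 3: the push is almost constant within a round.** Let $x_j^0,x_j^+,x_j^-$ be the current entries of $\theta_k$ in group $j$ with $i=k,k+1,k-1$, respectively. For a small threshold $\tau$, both $y=x_j^+-\tau$ and $y'=\tau-x_j^-$ equal $A(1+O(\epsilon))$. For every $\rho>0$,
$$\big|\min\{1,y/\rho\}-\min\{1,y'/\rho\}\big|\le\frac{|y-y'|}{\max\{y,y'\}}=O(\epsilon).$$
Hence $\psi(x_j^+)+\psi(x_j^-)=O(\epsilon)$. By (3), at every step of the round,
$$\begin{aligned}\zeta&=\frac{\alpha qA}{N^2}\sum_j\Big[\epsilon\big(2\nu_j-\psi(x_j^+)-\psi(x_j^-)\big)\omega_j+\epsilon^2\big(\nu_j-\psi(x_j^0)\big)J^\top\omega_j\Big]\\&=\chi\big(w+O(\epsilon)\big),\end{aligned}\tag{14}$$
where $w=\sum_j\nu_j\omega_j$ and $\chi=2\epsilon\alpha qA/N^2$.

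**Step 4: the direction of the push.** Let $s^r$ be the state at the start of round $r$, and assume $\|s^r\|\ge1$. At an active coordinate of group $j$, the median of the three client values is
$$\epsilon^2A\big(\langle\omega_j,Js^r\rangle+O(\epsilon^2)\big).$$
If $|\langle\omega_j,Js^r\rangle|\ge2\epsilon$, the vote at every small threshold is the sign of this inner product. So in all cases
$$\nu_j\langle\omega_j,Js^r\rangle\ge|\langle\omega_j,Js^r\rangle|-O(\epsilon).$$
By (12), $\langle w,Js^r\rangle\ge(\sqrt3-O(\epsilon))\|s^r\|$ and $\|w\|\le2$. For small $\epsilon$, this gives $\|w\|\ge1.7$ and $\angle(w,Js^r)\le31^\circ$. With (14), we obtain throughout the round
$$14^\circ\le\angle(w,s^r)\le76^\circ,\qquad\angle(\zeta,w)\le1^\circ,\qquad\|\zeta\|\ge\chi.\tag{15}$$

**Step 5: the state never enters the open unit disc.** Let $\mathcal K$ be the convex cone of vectors within $76^\circ$ of $w$. It contains $s^r$ and every $\zeta$ of the round.

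Suppose $s\in\mathcal K$ and $\|s\|\ge1$. Then $(1-\eta\mu)s+\eta\mu\Pi s$ is a positive multiple of $s$ with norm at least $1$, and its angle with $\zeta$ is at most $77^\circ$. By (13), $s^+\in\mathcal K$ and $\|s^+\|\ge1$. Hence $\|s^{r+1}\|\ge1$, and by induction (15) holds in every round.

**Step 6: the gradient stays large.** Consider an iterate of round $r$ with $\|\theta_k-\theta_k^r\|\le N/10$. Then $\|s-s^r\|\le0.1$, so $\angle(s,s^r)<6^\circ$. By (15) and Step 5, $\angle(s,\zeta)\in[7^\circ,77^\circ]$.

The component of $\nabla F_k$ in the range of $U_k$ is $U_k(\mu(s-\Pi s)-\zeta)$, and $s-\Pi s$ is a multiple of $s$. Therefore
$$\|\nabla F_k(\theta_k;V^r)\|\ge N\chi\sin7^\circ\ge\frac{\alpha\sqrt q}{10}\ge\frac{\epsilon^4a}{20}.$$
Apply Lemma 5 to each client with $\Gamma=\epsilon^4a/20$ and $d=N/10\ge\epsilon D/40$. The theorem follows for $c\le\epsilon^8/800$. ∎

### A.4. Proof of Corollary 1

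The upper bounds follow from Theorem 1 with $\sigma=0$ and $D=G/\mu$, since $\rho\sqrt m\le D$ gives $W\le\frac52bD$.

For one layer, the lower bounds are Theorems 2 and 3. Indeed, $W\ge2bD$, and $\lambda\sqrt m\le cG/3$ implies condition (i).

For several layers, add the one-layer losses built with $G_\ell=G\sqrt{m_\ell/m}$. The sum has gradient norm at most $G$, and each layer satisfies the one-layer hypotheses. The algorithm acts separately on the layers. Layer $\ell$ contributes the fraction $m_\ell/m$ of the claimed bound, and these contributions add. ∎

### A.5. Proof of Lemma 1

Fix a coordinate $i$ and one of its thresholds $\tau$. Put $y_k=(\Phi\theta_k)_i$ and $x=(\Phi z)_i$. Suppose the vote is $+1$, and let $\mathcal M=\{k:y_k<\tau\}$. The weight of $\mathcal M$ is at most that of its complement. This coordinate and threshold contribute $\frac2T\sum_{k\in\mathcal M}p_k(\tau-y_k)$ to the left side. We claim that
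$$\sum_{k\in\mathcal M}p_k(\tau-y_k)\le\sum_kp_k|y_k-x| .$$
If $x\ge\tau$, this holds term by term. If $x<\tau$, then
$$\sum_{k\in\mathcal M}p_k(\tau-y_k)\le\sum_{k\in\mathcal M}p_k|y_k-x|+\sum_{k\notin\mathcal M}p_k(\tau-x),$$
and $\tau-x\le y_k-x$ for $k\notin\mathcal M$. A vote of $-1$ is symmetric, with $\mathcal M=\{k:y_k\ge\tau\}$. Summing over coordinates and thresholds proves the lemma. ∎

### A.6. Proof of Lemma 2

In round $r$, the virtual model iterates the map
$$\mathcal T(x)=(1-\eta\mu)x-\eta\nabla(f_0+\phi^r)(x).$$
By (6), every realization of this map is $(1-\eta\mu)$-Lipschitz. A client step uses the same map:
$$\theta_k^+=\mathcal T(\theta_k)-\eta\big(\widehat g_k(\theta_k)-\nabla f_0(\theta_k)\big).$$
Minkowski's inequality and Assumption 3 give
$$\|\theta^+-z^+\|_*\le(1-\eta\mu)\|\theta-z\|_*+\eta G .$$
Iterating over $rE$ steps proves the first claim.

For the second, apply (6) to $f_0$ and use $\nabla Q_0(z^\star)=0$. This gives $\|z^+-z^\star\|\le(1-\eta\mu)\|z-z^\star\|+2\eta a$, and $z^0=z^\star$. ∎

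### A.7. Proof of Lemma 3

Put $u_k=\theta_k^r-z^r$. We have $\phi^r(\theta_k^{r+1})\ge0$. By (2) and Lemma 1, the left side of (5) is at most
$$2\lambda\sum_kp_k\,\mathbb E\|\Phi^ru_k\|_1+\lambda m\rho/2 .$$
In general, the Cauchy–Schwarz inequality gives
$$\lambda\|\Phi^ru_k\|_1\le\lambda\sum_\ell\sqrt{m_\ell}\,\kappa_\ell\|u_{k,\ell}\|\le a\|u_k\| .$$
Both $\theta_k^r$ and $z^r$ are determined by the initial models and the rounds before $r$. Under Assumption 5, $u_k$ is therefore independent of $\Phi^r$, and
$$\mathbb E\|\Phi^ru_k\|_1\le\sqrt m\,\big(\mathbb E\|\Phi^ru_k\|^2\big)^{1/2}\le\sqrt m\,\big(\mathbb E\|u_k\|^2\big)^{1/2}.$$
In either case, Lemma 2 yields the first entry of (5).

Finally, $\phi^r$ is $2a$-Lipschitz, and Lemma 2 gives $\|\theta^{r+1}-\theta^r\|_*\le2(D+2a/\mu)$. This yields the second entry. ∎

### A.8. Proof of Lemma 4

Let $\xi_t=\Upsilon^{-1}(t/(T+1))$, so that $\xi_{T+1-t}=-\xi_t$. The interval $[(T+1)/4,3(T+1)/4]$ contains at least $\lfloor(T+1)/2\rfloor\ge T/2$ integers $t$. For these, $|\xi_t|\le\Upsilon^{-1}(3/4)<0.675$.

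A positive $\xi_t$ is at most the average of $\Upsilon^{-1}$ over $[t/(T+1),(t+1)/(T+1)]$. By symmetry,
$$\sum_t|\xi_t|\le(T+1)\int_0^1|\Upsilon^{-1}(x)|\,dx\le2T .$$
Hence $\frac1T\sum_t|\tau_t|\le|\bar\mu|+2\bar\sigma\le\sqrt{5(\bar\mu^2+\bar\sigma^2)}$. The claim follows from $\bar\mu^2+\bar\sigma^2=\frac1m\sum_kp_k\|\Phi\theta_k\|^2$. ∎

### A.9. Proof of Lemma 5

If $x^0,\dots,x^{E-1}$ all lie within distance $d$ of $x^0$, the average is at least $\Gamma^2$. Otherwise, let $e_0$ be the first index outside this ball. Then
$$\eta\sum_{e<e_0}\|g^e\|^2\ge\Gamma\,\eta\sum_{e<e_0}\|g^e\|\ge\Gamma\|x^{e_0}-x^0\|>\Gamma d .$$
Divide by $\eta E$. ∎
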